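# Importance Sampling by Replanning for Small Noise SPDEs: Log-Efficiency, and Vanishing Error at Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanden-Eijnden and Weare proposed to steer a small noise diffusion by repeatedly solving a deterministic control problem along each sample. We analyze this method for semilinear stochastic evolution equations with a bounded noise coefficient and a stability bound. The class includes diffusions with degenerate noise and the one-dimensional Allen–Cahn equation with space-time white noise. For bounded $C^1$ path functionals with bounded derivative, the method is log-efficient whenever the time between solves tends to zero. Nothing is assumed about the singularities of the value function. If the data are smooth and the control problem has a unique nondegenerate minimizer, the relative error vanishes. In that case a Gaussian correction gives vanishing error with a number of solves independent of the noise level. A related estimator does the same for probabilities of smooth nondegenerate events. For a Lipschitz functional involving the running minimum, the method is exponentially worse than plain Monte Carlo.

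## 1 Introduction

Shifting a small noise process toward its most likely path can increase the variance of a Monte Carlo estimate exponentially [1]. Dupuis and Wang showed that the remedy is a feedback, and built efficient feedbacks from smooth subsolutions of a Hamilton–Jacobi equation [2, 3]. Such subsolutions are hard to find in high dimension.

Vanden-Eijnden and Weare [4] avoid any global construction. Their sampler recomputes the most likely path from its current position. They proved that it is log-efficient and, from suitable starting points, that its relative error tends to zero. The proof concerns uniformly elliptic diffusions in $\mathbb R^d$, and its log-efficiency step allows the feedback to jump only across a single interface. They expected this restriction to be unnecessary. The question is raised again in [5].

The method is meant for large systems, and the published version of [4] tests it on the Allen–Cahn equation. That case lies outside the theory. The rigorous results we know for stochastic PDEs concern linear equations [6] or moderate deviations [7]. Error expansions in finite dimension are given in [8, 9]. Proposals built once from the most likely path and its local geometry are analyzed in [10, 11, 12, 13]. A recurring difficulty for such proposals is the size of the weights far from that path.

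In this paper we treat nonlinear stochastic PDEs, degenerate noise and path dependent functionals together, without using a Hamilton–Jacobi equation. We also determine how the error depends on the times at which the control problem is solved. The quantity to be estimated is

$$\mathbf E\big[e^{-g(X)/\epsilon}\big], \tag{1}$$

where $g$ is a functional of the whole path and $X=X^\epsilon$ is the mild solution on $[0,T]$ of

$$dX=(\mathcal LX+b(X))\,dt+\sqrt\epsilon\,\sigma(X)\,dW,\qquad X(0)=x_0\in E. \tag{2}$$

Here $W$ is a cylindrical Brownian motion on a separable Hilbert space $U$, and $\mathcal L$ generates a semigroup $S$ on a separable Hilbert space $V$. The state space $E$ is a separable Banach space continuously embedded in $V$. The coefficient $\sigma$ takes values in a Banach space $\mathcal G$ continuously embedded in the bounded operators from $U$ to $V$.

For an unbiased estimator $Y$, let $R$ be its second moment divided by its squared mean. An average of $M$ independent copies has relative error $\sqrt{(R-1)/M}$.

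**Definition 1.** *The estimator is* log-efficient *if $\epsilon\log R\to0$ as $\epsilon\to0$. It has* vanishing error *if $R\to1$.*

Section 2 describes the method and states the results. Section 3 gives examples and a counterexample. Sections 4 and 5 contain the proofs. We first fix notation and assumptions.

Put $\mathcal X=C([0,T];E)$ and $\mathcal H=L^2([0,T];U)$, and write $\|\cdot\|$ for both norms. Let $W(k)=\int_0^T\langle k,dW\rangle$ and $\mathcal K[f](t)=\int_0^tS(t-s)f(s)\,ds$. The stochastic convolution is written $\mathcal K[\Phi\dot W]$. For $\psi\in\mathcal X$ and $u\in\mathcal H$, let $\varphi=\varphi^{t,\psi,u}$ solve

$$\varphi=\psi^t+\mathcal K\big[\mathbf 1_{(t,T]}\,(b(\varphi)+\sigma(\varphi)u)\big],\qquad \psi^t(r)=S((r-t)_+)\,\psi(r\wedge t). \tag{3}$$

This path follows $\psi$ until time $t$ and the controlled noiseless equation afterwards. We write $\varphi^u$ when $t=0$ and $\psi(0)=x_0$.

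**Assumption 1.** *$S$ is strongly continuous on $V$ and on $E$, and $\|S(t)\|_{V\to E}\le Ct^{-\gamma}$ for some $\gamma\in[0,1/2)$. There is $p_0\ge2$ such that, for all $p\ge p_0$ and all predictable $\Phi$ with finite right side below, $\mathcal K[\Phi\dot W]$ has paths in $\mathcal X$ and*

$$\big\|\mathcal K[\Phi\dot W]\big\|_{L^p(\Omega;\mathcal X)}\le C\sqrt p\,\Big\|\sup_t|\Phi(t)|_{\mathcal G}\Big\|_{L^p(\Omega)}. \tag{4}$$

**Assumption 2.** *The maps $b:E\to V$ and $\sigma:E\to\mathcal G$ are $C^1$ and Lipschitz on bounded sets, and $\sigma$ is bounded. Equation (2) has a pathwise unique strong solution in $\mathcal X$. Equation (3) has a solution that is bounded on bounded sets of $(t,\psi,u)$. For all $t,\psi$ and all $\|u\|,\|u'\|\le r$,*

$$\sup_s\big|\varphi^{t,\psi,u}(s)-\varphi^{t,\psi,u'}(s)\big|_V\le C_r\,\|u-u'\|_{L^1([0,T];U)}. \tag{5}$$

**Assumption 3.** *The functional $g:\mathcal X\to\mathbb R$ is bounded and Fréchet differentiable. Its derivative $Dg$ is a bounded continuous map from $\mathcal X$ to $C([0,T];V)^*$.*

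When $E=V$, this says that $g$ is bounded, Lipschitz and $C^1$. The last assumption is not needed for log-efficiency.

**Assumption 4.** *The maps $b$ and $\sigma$ are $C^3$, and the map $Dg$ of Assumption 3 is $C^2$.*

## 2 Discussion and statements of main results

### 2.1 Motivation and description of the method

Set

$$F(u)=g(\varphi^u),\qquad J(u)=\tfrac12\|u\|^2+F(u),\qquad J_*=\min J .$$

The exponential decay rate of (1) is $J_*$.

**Definition 2.** *A* plan *at $(t,\psi)$ is a minimizer over $\mathcal H$ of $\frac12\|u\|^2+g(\varphi^{t,\psi,u})$.*

Plans exist and depend on $\psi$ only through its past. We always use the version of a plan on $[t,T]$ given by Pontryagin's principle, formula (11) below.

Take a grid $\Pi=\{0=t_0<\dots<t_n=T\}$ with mesh $|\Pi|$. At time $t_j$ choose a plan at $(t_j,X)$, breaking ties by any measurable nonanticipating rule. Let $v$ equal this plan on $[t_j,t_{j+1})$.

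We also allow continuous replanning, written $|\Pi|=0$. In that case $v$ is progressively measurable and $v(t)$ is the value at $t$ of a plan at $(t,X)$. This is the scheme of [4].

In both cases the estimator is

$$Y=e^{-g(X)/\epsilon}\,\frac{dP}{dQ},\qquad \frac{dQ}{dP}=\exp\Big(\frac{W(v)}{\sqrt\epsilon}-\frac{\|v\|^2}{2\epsilon}\Big), \tag{6}$$

sampled under $Q$. The control $v$ is bounded by Lemma 2, so $Y$ is unbiased. Under $Q$ the process $X$ has the extra drift $\sigma v$ and is driven by the Brownian motion $\hat W^\epsilon=W-\epsilon^{-1/2}\int_0^\cdot v$.

The control jumps wherever several plans compete, and we make no attempt to describe that set of histories. We use instead that the best total cost still attainable increases along any controlled path. Its rate of increase bounds the squared distance from the actual control to every competing plan (Lemma 3). The constant in this bound is exactly what the second moment requires.

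### 2.2 Main results

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\eta>0$ there is $h_0>0$ such that*

$$\limsup_{\epsilon\to0}\ \sup_{|\Pi|\le h_0}\ \epsilon\log R\le\eta ,$$

*uniformly over tie-breaking rules. In particular, $Y$ is log-efficient if the mesh is zero or tends to zero with $\epsilon$, at any rate.*

For bounded $C^1$ terminal costs with bounded gradient, this removes both ellipticity and the interface hypothesis from the log-efficiency statement in [4]. The minimizer of $J$ need not be unique.

**Definition 3.** *Under Assumption 4, the problem is* nondegenerate *if $J$ has a unique minimizer $u_*$ and the Hessian $A=D^2F(u_*)$ satisfies $I+A\ge\kappa I$ for some $\kappa\in(0,1]$.*

Let $\pi_j$ and $\pi_{>t}$ be the projections of $\mathcal H$ onto controls supported in $[t_j,t_{j+1}]$ and in $[t,T]$. Define

$$A_t=\pi_{>t}A\,\pi_{>t},\qquad \Sigma=\sum_j\pi_j(I+A_{t_j})^{-1}\pi_j. \tag{7}$$

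We will see that $\Sigma-I$ is Hilbert–Schmidt. Hence the centered Gaussian noise with covariance $\Sigma$ has a density $\rho$ with respect to white noise.

**Theorem 2.** *Let Assumptions 1–4 hold and let the problem be nondegenerate. There is $h_0>0$ such that the following hold as $\epsilon\to0$.*

*(a) For a fixed grid with $0<|\Pi|\le h_0$,*
$$R\to\det\big(I-(\Sigma-I)^2\big)^{-1/2}<\infty .$$

*(b) If the mesh is zero or tends to zero, at any rate, then $Y$ has vanishing error.*

*(c) For a fixed grid with $0<|\Pi|\le h_0$, the estimator $Y/\rho(\hat W^\epsilon)$, sampled under $\rho(\hat W^\epsilon)\,Q$, is unbiased and has vanishing error.*

In (c) the same sampler is driven by a noise with covariance $\Sigma$, which is computed once. The number of control problems solved per sample does not depend on $\epsilon$. In finite dimension, Hessian corrections of a replanning sampler appear in [9].

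Nondegeneracy can be obtained by an arbitrarily small perturbation.

**Proposition 1.** *Let Assumptions 1–4 hold and let $u_*$ minimize $J$. For every $a>0$, adding $a\big(1-\exp(-\int_0^T|\varphi-\varphi^{u_*}|_V^2\,dt)\big)$ to $g(\varphi)$ makes the problem nondegenerate.*

We turn to probabilities. Let $f$ satisfy the conditions placed on $g$ in Assumptions 3 and 4, and let $\mathcal A=\{f(X)\le0\}$. Suppose that the minimum of $\frac12\|u\|^2$ subject to $f(\varphi^u)\le0$ is attained at a single point $u_*\neq0$, where the gradient of $u\mapsto f(\varphi^u)$ is nonzero. After multiplying $f$ by a positive constant, that gradient is $-u_*$. Let $A_f$ be the Hessian of $u\mapsto f(\varphi^u)$ at $u_*$. We call $\mathcal A$ *nondegenerate* if in addition $I+A_f$, restricted to $u_*^\perp$ as a quadratic form, is bounded below by a positive constant.

Let $P_*$ be the measure under which $W_*=W-\epsilon^{-1/2}\int_0^\cdot u_*$ is a Brownian motion. Put

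$$\ell=\epsilon^{-1/2}W_*(u_*),\qquad \xi=W_*(u_*)/\|u_*\| .$$

By Lemma 5, $f(X)/\epsilon+\ell$ converges under $P_*$ to an explicit quadratic functional $q$ of $W_*$. Let $q_\perp$ be $q$ with the coordinate $\xi$ set to zero, and let $z_\perp=\mathbf E_*e^{-q_\perp}$.

Define a measure $Q'$ in two stages. First draw the part of $W_*$ orthogonal to $u_*$ from the Gaussian law with density $e^{-q_\perp}/z_\perp$. Then let $\ell$ equal $q_\perp-\epsilon^{1/4}$ plus an independent standard exponential variable. This measure lives on the solid paraboloid $\mathcal C=\{\ell\ge q_\perp-\epsilon^{1/4}\}$. Since $dP/dP_*=e^{-\ell-\|u_*\|^2/2\epsilon}$, on $\mathcal C$ we have

$$\frac{dP}{dQ'}=a_\epsilon\,e^{\epsilon^{1/4}-\xi^2/2},\qquad a_\epsilon=\frac{z_\perp}{\|u_*\|}\sqrt{\frac{\epsilon}{2\pi}}\;e^{-\|u_*\|^2/2\epsilon}. \tag{8}$$

Sampling from a second order approximation of an event is an old idea in reliability theory [14]. Here replanning accounts for everything the approximation misses.

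**Theorem 3.** *Let Assumptions 1–4 hold with $f$ in place of $g$, and let $\mathcal A$ be nondegenerate. There are a smooth function $\chi$ and $h_0>0$, both independent of $\epsilon$, with the following property. Let $Q$ be the replanning measure for $g=\chi(f)$ on a fixed grid with $0<|\Pi|\le h_0$. Sample*

$$Y_1=\mathbf 1_{\mathcal A\cap\mathcal C}\,\frac{dP}{dQ'}\ \text{ under }Q',\qquad Y_2=\mathbf 1_{\mathcal A\setminus\mathcal C}\,\frac{dP}{dQ}\ \text{ under }Q .$$

*Then $Y_1+Y_2$ is an unbiased estimator of $P(\mathcal A)$ with vanishing error.*

As in [4], plans are global minimizers and the stochastic equation is sampled exactly. We do not bound the cost of one minimization or the error from discretizing (2).

## 3 Illustrative examples

### 3.1 Equations that satisfy the assumptions

*Diffusions with arbitrary noise.* Take $E=V=\mathbb R^d$, $U=\mathbb R^m$ and $\mathcal L=0$. Let $b,\sigma$ be $C^1$ and Lipschitz, with $\sigma$ bounded and of any rank. Then (4) is the Burkholder–Davis–Gundy inequality, and (5) follows from Gronwall's lemma.

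The same applies when $E=V$ is a Hilbert space, $S$ is a contraction semigroup, and $\mathcal G$ is the space of Hilbert–Schmidt operators. See [15] for (4) and [16] for well-posedness.

*Reaction–diffusion with space-time white noise.* On the circle $\mathbb T$ consider

$$\partial_tX=\partial_x^2X+\mathsf b(X)+\sqrt\epsilon\,\mathsf s(X)\dot W .$$

Let $\mathsf b,\mathsf s$ be smooth, $\mathsf b'$ bounded above, and $\mathsf s,\mathsf s'$ bounded. The Allen–Cahn equation has $\mathsf b(X)=X-X^3$. Take $U=V=L^2(\mathbb T)$ and $E=\mathcal G=C(\mathbb T)$, with $\mathcal G$ acting by multiplication. Then $\gamma=1/4$.

By the Burkholder–Davis–Gundy inequality, an increment of the stochastic convolution is bounded in $L^p$ by the right side of (4) times $|t-t'|^{1/4}+|x-x'|^{1/2}$. Kolmogorov's criterion gives (4).

For the a priori bounds, subtract from a solution the sum $Z$ of the free evolution and the convolution of the $\mathsf s$ term. This sum is controlled because $\mathsf s$ is bounded. The remainder solves $\partial_ty=\partial_x^2y+cy+\mathsf b(Z)$ with $c\le\sup\mathsf b'$, so it is bounded by the maximum principle. This argument applies to both (2) and (3).

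The propagator of $\partial_x^2+c$ is dominated by a fixed multiple of the heat kernel. By Young's inequality, the difference $y$ in (5) therefore satisfies

$$\|y\|_{L^2([0,s];E)}+|y(s)|_V\le C\int_0^s\big(|u|\,|y|_E+|u-u'|\big)\,dt .$$

Split $[0,T]$ into boundedly many intervals on which $\int|u|^2$ is small, and absorb the first term on each. This gives (5).

Admissible functionals include smooth functions, bounded together with their gradients, of finitely many integrals $\int h(\varphi(t_i,x))\,dx$ and $\iint h(\varphi)\,dx\,dt$. Here $h$ is smooth with bounded derivative.

### 3.2 Failure for the running minimum

Differentiability of $g$ cannot simply be dropped from Theorem 1. Let $X=\sqrt\epsilon\,W$ be scalar and let $T=1$. Put

$$g_0(\varphi)=3\min_{0\le r\le1}\varphi(r)-2\varphi(1),\qquad g=\max(-40,\min(g_0,40)).$$

**Proposition 2.** *For this bounded Lipschitz functional and any choice of grids, including mesh zero, $\liminf\epsilon\log R\ge6$. For plain Monte Carlo, $\epsilon\log R\to4$.*

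*Proof.* Take a history at time $t$ with current value $x$ and minimum $m\le x$. As a function of the future control, $g_0$ is a minimum of affine functions, which we optimize one at a time.

The branch $3m-2\varphi(1)$ has optimal control $u\equiv2$ and value $3m-2x-2(1-t)$. For $r>t$, the branch $3\varphi(r)-2\varphi(1)$ has value $x-\frac12(r-t)-2(1-r)$, which is strictly larger. So the only plan for $g_0$ is $u\equiv2$.

If the history is bounded by $5$, then $|g_0|\le35$ along this plan and its total cost is at most $37$. It is then also the only plan for $g$. In particular $J_*=-2$.

On $\{\|X\|\le5\}$ we have $v\equiv2$ and $g(X)\le X(1)$. Hence

$$\mathbf E_QY^2\ge\mathbf E\big[e^{(2-4X(1))/\epsilon};\|X\|\le5\big]=e^{10/\epsilon}\,P\Big(\sup_t|\sqrt\epsilon\,W(t)-4t|\le5\Big).$$

The last probability tends to one, while the squared mean is $e^{(4+o(1))/\epsilon}$. For plain Monte Carlo the same branch calculation gives $\min(\frac12\|u\|^2+2F)=-8$, so $\epsilon\log R\to8-4$. □

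## 4 Log-efficiency

Assumptions 1–3 are in force. The proof has two steps. The first is a deterministic inequality for plans. The second converts it into a bound on the second moment.

### 4.1 Step 1: an inequality for all competing plans

For $m\in L^2$, the Cauchy–Schwarz inequality gives

$$\Big(\int_0^r(r-s)^{-\gamma}m(s)y(s)\,ds\Big)^2\le C\int_0^rm^2y^2\,ds .$$

So Gronwall's lemma applies to such kernels. Linear Volterra equations with such kernels, forward or backward, are solved by Neumann series, with bounds depending only on $\|m\|_{L^2}$. By the implicit function theorem, $\varphi^{t,\psi,u}$ is $C^1$ in $(\psi,u)$, and $C^3$ under Assumption 4.

**Lemma 1.** *Let $(t_n,\psi_n)\to(t,\psi)$.*

*(a) If $u_n\to u$ weakly, then $\varphi^{t_n,\psi_n,u_n}\to\varphi^{t,\psi,u}$ in $\mathcal X$.*

*(b) Plans exist and are bounded in $\mathcal H$. Any sequence of plans at $(t_n,\psi_n)$ has a subsequence converging strongly to a plan at $(t,\psi)$. The same holds for controls whose cost is within $o(1)$ of the minimum.*

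*Proof.* Let $\varphi=\varphi^{t,\psi,u}$ and $Z=\mathcal K[\sigma(\varphi)\dot W]$. The operator $k\mapsto\mathcal K[\sigma(\varphi)k]=\mathbf E[Z\,W(k)]$ is compact, as one sees by approximating $Z$ in $L^2(\Omega;\mathcal X)$ by simple random variables. Hence $\varphi$ solves equation (3) for $(t_n,\psi_n,u_n)$ up to an error that tends to zero in $\mathcal X$. Gronwall's lemma gives (a).

Comparison with the zero control bounds the norm of any near minimizer. By (a) and weak lower semicontinuity of the norm, a weak limit $u$ of near minimizers $u_n$ is a plan. Using $u$ itself as a competitor gives $\limsup\|u_n\|\le\|u\|$, so the convergence is strong. □

By (b) and the Kuratowski–Ryll-Nardzewski theorem, measurable tie-breaking rules exist.

Represent $Dg(\varphi)$ by a $V$-valued measure $\mu_\varphi$ of bounded variation on $[0,T]$. Given $(\varphi,u)\in\mathcal X\times\mathcal H$, put

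$$M(r)y=Db(\varphi(r))y+\big(D\sigma(\varphi(r))y\big)u(r),\qquad y\in E .$$

Let the costate $\lambda:[0,T]\to V$ be the bounded solution of

$$\langle\lambda(s),y\rangle=\int_{[s,T]}\langle S(r-s)y,\mu_\varphi(dr)\rangle+\int_s^T\langle\lambda(r),M(r)S(r-s)y\rangle\,dr,\qquad y\in V. \tag{9}$$

Define

$$\Gamma(s;\varphi,u)=\sigma(\varphi(s))^*\lambda(s). \tag{10}$$

This depends on $u$ only through its values on $[s,T]$.

**Lemma 2.** *(a) The map $(\varphi,u)\mapsto\Gamma(\cdot\,;\varphi,u)$ is continuous for the supremum norm in $s$, and $C^2$ under Assumption 4. It is weakly left continuous in $s$.*

*(b) The gradient of $u\mapsto g(\varphi^{t,\psi,u})$ is $\mathbf 1_{(t,T]}\Gamma(\cdot\,;\varphi^{t,\psi,u},u)$. Hence every plan $u$ at $(t,\psi)$ has a version with*

$$u(s)=-\Gamma(s;\varphi^{t,\psi,u},u)\quad\text{for all }s\in[t,T]. \tag{11}$$

*(c) These versions are bounded by a constant independent of $t$ and $\psi$.*

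*Proof.* (a) The source in (9) is bounded and linear in $\mu_\varphi$. The Volterra operator is bounded and linear in $M$, measured in $L^2$ of the operator norm. Thus $\lambda$ is as regular in $(\varphi,u)$ as $\mu_\varphi$ and $M$ are.

The first integral in (9) is left continuous in $s$ by dominated convergence. The second is continuous in $s$, because translation is continuous in $L^2(\mathbb R;E)$.

(b) The derivative of the path in a direction $k$ is $y=\mathcal K[h]$, where $h=\mathbf 1_{(t,T]}(My+\sigma(\varphi)k)$. Test (9) with $h(s)$ and integrate over $s$. This gives

$$\int\langle\lambda,h\rangle=Dg[y]+\int\langle\lambda,My\rangle .$$

Since $y=0$ on $[0,t]$, it follows that $Dg[y]=\int_t^T\langle\lambda,\sigma(\varphi)k\rangle$.

(c) By (5), Assumption 3 and Lemma 1, the gradient at a plan is uniformly bounded in $L^\infty$. Weak left continuity extends the bound to every $s>t$. The value at $t$ differs from the weak right limit by $\sigma(\varphi(t))^*\mu_\varphi(\{t\})$, which is bounded. □

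Let $\mathcal O(t,\psi)\subset U$ be the set of values at time $t$ of plans at $(t,\psi)$. Lemmas 1 and 2 have the following consequence.

(★) *Let $\psi_n\to\psi$ and $|\Pi_n|\to0$, and let $v_n$ be the control produced along $\psi_n$. For each $t<T$, every subsequence of $v_n(t)$ has a further subsequence converging to a point of $\mathcal O(t,\psi)$.*

For $u\in\mathcal H$ define

$$m_u(t)=\min\{J(w):\ w=u\text{ on }[0,t]\}-J_* .$$

This function increases from $0$ to $J(u)-J_*$. Its minimizers consist of $u$ on $[0,t]$ followed by a plan at $(t,\varphi^u)$.

**Lemma 3.** *For every $u\in\mathcal H$ and almost every $t$,*

$$|u(t)-v|^2\le2\,m_u'(t)\qquad\text{for all }v\in\mathcal O(t,\varphi^u). \tag{12}$$

*Proof.* Let $t\in(0,T)$ be an $L^2$ Lebesgue point of $u$ at which $m_u$ is differentiable. Let $w$ be a minimizer for $m_u(t)$ with $v=-\Gamma(t;\varphi^w,w)$. Obtain $w_h$ from $w$ by replacing its values on $[t-h,t]$ with $v$. Then $w_h$ is admissible at time $t-h$, so

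$$m_u(t-h)-m_u(t)\le J(w_h)-J(w).$$

Integrate the gradient of $F$ along the segment from $w$ to $w_h$. By Lemma 2(a), the gradient on this segment converges uniformly in time to $\Gamma(\cdot\,;\varphi^w,w)$ as $h\to0$. The weak left limit of that function at $t$ is $-v$. Therefore

$$J(w_h)-J(w)=h\Big(\tfrac12|v|^2-\tfrac12|u(t)|^2-\langle v,v-u(t)\rangle\Big)+o(h)=-\tfrac h2|u(t)-v|^2+o(h).$$

Divide by $h$ and let $h\to0$. □

For finite-dimensional Markov problems, (12) is related to the chain rule for semiconcave value functions [17]. The proof here is a needle variation made just before the present time. It fails in Section 3.2, where the derivative of $g_0$ has an atom that moves with the path.

### 4.2 Step 2: the second moment

Fix an orthonormal basis $(e_i)$ of $\mathcal H$ and put $\omega=(\sqrt\epsilon\,W(e_i))_i\in\mathbb R^{\mathbb N}$. We identify $u\in\mathcal H$ with its sequence of coordinates.

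**Lemma 4.** *The pair $(X,\omega)$ satisfies the large deviation principle with speed $1/\epsilon$. Its rate function is good, equals $\frac12\|u\|^2$ at $(\varphi^u,u)$, and is infinite elsewhere.*

*Proof.* By the criterion of Budhiraja and Dupuis [18], two facts suffice. The first is that $u\mapsto(\varphi^u,u)$ is weakly continuous on balls. This is Lemma 1(a).

The second concerns predictable controls $u^\epsilon$ that are uniformly bounded in $\mathcal H$. The pair obtained by adding $u^\epsilon$ to $\sqrt\epsilon\,\dot W$ must differ from $(\varphi^{u^\epsilon},u^\epsilon)$ by $o(1)$ in probability. This is clear for $\omega$. For $X$, stop when the difference reaches $1$, and apply Gronwall's lemma and (4). □

In particular, (1) equals $e^{-(J_*+o(1))/\epsilon}$. Since $g$ and $v$ are bounded, we also have

$$\mathbf E_QY^4\le e^{C/\epsilon},\qquad \mathbf E_Q[Y^2;B]\le e^{C/\epsilon}P(B)^{1/2} \tag{13}$$

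for every event $B$, uniformly in $\Pi$.

Let $\delta_0\ge0$ be such that the plan at $(t,\varphi^u)$ is unique whenever $m_u(t)<\delta_0$. The value $0$ always works. In the nondegenerate case we can take $\delta_0>0$. Indeed, $J$ is strictly convex on a ball around $u_*$, and by Lemma 1(b) this ball contains $\{J<J_*+\delta_0\}$ for small $\delta_0$.

**Proposition 3.** *For every closed $\mathcal S\subset\mathcal X$ and $\eta>0$, there is $h_0>0$ such that*

$$\limsup_{\epsilon\to0}\sup_{|\Pi|\le h_0}\epsilon\log\mathbf E_Q[Y^2;X\in\mathcal S]\le-2J_*-\min\Big(\delta_0,\inf_{\varphi^u\in\mathcal S}J(u)-J_*\Big)+\eta .$$

*Proof.* For deterministic $c\in\mathcal H$, write $-v=(2c-v)-2c$ in the exponent of $dP/dQ$. This gives

$$\frac{dP}{dQ}=Z\,\exp\Big(\frac{\|c\|^2+\|c-v\|^2-2\sqrt\epsilon\,W(c)}{\epsilon}\Big), \tag{14}$$

where $Z$ is the exponential martingale of $(2c-v)/\sqrt\epsilon$ at time $T$. Thus $\mathbf EZ\le1$.

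Fix $u\in\mathcal H$. Where $m_u(t)<\delta_0$, the set $\mathcal O(t,\varphi^u)$ is a single point $v_0(t)$, which is measurable in $t$ by (★). There we put $c=(u+v_0)/2$. Elsewhere we put $c=u$. By Lemma 3, for almost every $t$ and all $v\in\mathcal O(t,\varphi^u)$,

$$|u(t)-c(t)|^2+|c(t)-v|^2\le\begin{cases}m_u'(t),&m_u(t)<\delta_0,\\ 2m_u'(t),&m_u(t)\ge\delta_0.\end{cases}$$

The right side is almost everywhere the derivative of the increasing function $2m_u-\min(m_u,\delta_0)$. For $v_n$ as in (★) with $\psi=\varphi^u$, Fatou's lemma and the bound on $v_n$ give

$$\|u-c\|^2+\limsup_n\|c-v_n\|^2\le2(J(u)-J_*)-\min(\delta_0,J(u)-J_*). \tag{15}$$

At the price of an arbitrarily small error in (15), we may take $c$ in the span of finitely many $e_i$. Then $\sqrt\epsilon\,W(c)$ is a continuous function of $\omega$.

Now use $\|c\|^2-2\langle c,u\rangle=\|u-c\|^2-\|u\|^2$ in (14). There is an open neighborhood $\mathcal N_u$ of $(\varphi^u,u)$ such that, for all sufficiently small meshes and all $(X,\omega)\in\mathcal N_u$,

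$$e^{-2g(X)/\epsilon}\frac{dP}{dQ}\le Z\exp\Big(\frac{-2J_*-\min(\delta_0,J(u)-J_*)+\eta}{\epsilon}\Big).$$

The $P$-expectation of the left side over this event is $\mathbf E_Q[Y^2;(X,\omega)\in\mathcal N_u]$.

Finitely many $\mathcal N_u$ cover the compact set $\{(\varphi^u,u):\|u\|\le r,\ \varphi^u\in\mathcal S\}$. By Lemma 4, the rest of $\{X\in\mathcal S\}$ has probability at most $e^{-(r^2/2-o(1))/\epsilon}$. Its contribution is negligible for large $r$, by (13). □

Taking $\mathcal S=\mathcal X$ and $\delta_0=0$ proves Theorem 1.

## 5 Vanishing relative error

Assumptions 1–4 are now in force. Proposition 3 disposes of the paths far from $\varphi_*=\varphi^{u_*}$. Near $\varphi_*$ we use a stochastic Taylor expansion, as in the Laplace method of Azencott and Ben Arous [19, 20]. We then solve the resulting Gaussian problem.

### 5.1 Expansion near the minimizer

We work under the measure $P_*$ that makes $W_*=W-\epsilon^{-1/2}\int_0^\cdot u_*$ a Brownian motion, and regard $W_*$ as fixed. The nonlinear drift of $X$ is then $B(t,x)=b(x)+\sigma(x)u_*(t)$. Write $\mathcal E(w)=\exp(W_*(w)-\frac12\|w\|^2)$, and set

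$$q^\epsilon=\frac{g(X)-g(\varphi_*)}{\epsilon}+\frac{W_*(u_*)}{\sqrt\epsilon},\qquad w^\epsilon=\frac{v-u_*}{\sqrt\epsilon}.$$

Girsanov's theorem gives

$$\bar Y:=e^{J_*/\epsilon}\,Y=\frac{e^{-q^\epsilon}}{\mathcal E(w^\epsilon)},\qquad\frac{dQ}{dP_*}=\mathcal E(w^\epsilon). \tag{16}$$

Below, coefficients without arguments are evaluated along $\varphi_*$. Let $\mathcal R=(I-\mathcal K\,DB)^{-1}$, a bounded causal operator on $\mathcal X$. Define

$$\zeta=\mathcal R\mathcal K[\sigma\dot W_*],\qquad \zeta_2=\mathcal R\mathcal K\big[\tfrac12D^2B[\zeta,\zeta]+D\sigma[\zeta]\dot W_*\big],\qquad q=Dg[\zeta_2]+\tfrac12D^2g[\zeta,\zeta].$$

For small $\delta>0$ let $N=\{\|X-\varphi_*\|<\delta\}$. Let $\tau$ be the exit time from this tube, capped at $T$. Put $\theta=\min(\delta,\sqrt{p\epsilon})$.

For $a\in\{1,\theta\}$, we write $Z=O_j(a)$ if $\|Z\|_{L^p}\le Cp^{j/2}a$ for all $p\ge p_0$, with $C$ independent of $p,\epsilon,\delta,\Pi$. For a process, the notation refers to its supremum over $[0,\tau]$. Under products the indices $j$ add, by Hölder's inequality. A stochastic convolution or integral raises $j$ by one, by (4) and the Burkholder–Davis–Gundy inequality.

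**Lemma 5.** *Suppose only that $\nabla F(u_*)=-u_*$. Then $P_*(N^c)=O(\epsilon^n)$ for every $n$, and $(q^\epsilon-q)\mathbf 1_N=O_2(\theta)$. The operator $A$ is Hilbert–Schmidt. If $(k_i)$ is an orthonormal eigenbasis of $A$ with eigenvalues $\alpha_i$, then*

$$q=\mathbf E_*q+\tfrac12\sum_i\alpha_i\big(W_*(k_i)^2-1\big). \tag{17}$$

*Proof.* Let $\zeta^\epsilon=(X-\varphi_*)/\sqrt\epsilon$. By Gronwall's lemma and (4), both $\zeta^\epsilon$ and $\zeta$ are $O_1(1)$. Hence $X-\varphi_*=O_0(\theta)$, and Markov's inequality bounds $P_*(N^c)$. Next,

$$\zeta^\epsilon-\zeta=\mathcal R\mathcal K\Big[\frac{B(X)-B-DB[X-\varphi_*]}{\sqrt\epsilon}+(\sigma(X)-\sigma)\dot W_*\Big].$$

Taylor's formula applied to this identity gives, in succession,

$$\zeta^\epsilon-\zeta=O_1(\theta),\qquad \epsilon^{-1/2}(\zeta^\epsilon-\zeta)-\zeta_2=O_2(\theta). \tag{18}$$

In the second estimate, the error in the drift is at most

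$$C|\zeta^\epsilon-\zeta|\,(|\zeta^\epsilon|+|\zeta|)+C|X-\varphi_*|\,|\zeta^\epsilon|^2 .$$

The error in the stochastic integrand is at most $C|\zeta^\epsilon-\zeta|+C|X-\varphi_*|\,|\zeta^\epsilon|$. We used that $u_*$ is bounded, by Lemma 2.

A square integrable functional $Z$ of $W_*$ is determined by its transform $k\mapsto\mathbf E_*Z(W_*+\int_0^\cdot k)$. The homogeneous parts of this transform are the kernels of the Wiener chaos expansion of $Z$ [21].

Let $\zeta^k$ and $\zeta_2^k$ be the coefficients of $s$ and $s^2$ in $\varphi^{u_*+sk}$. They are given by the formulas for $\zeta$ and $\zeta_2$ with $k$ in place of $\dot W_*$. Under the shift, $\zeta$ becomes $\zeta+\zeta^k$, and $\zeta_2$ becomes $\zeta_2+\zeta_2^k$ plus terms of mean zero.

The transform of $Dg[\zeta]$ is therefore $DF(u_*)[k]=-\langle u_*,k\rangle$, so $Dg[\zeta]=-W_*(u_*)$. The transform of $q$ is $\mathbf E_*q+\frac12\langle Ak,k\rangle$. This proves (17) and the Hilbert–Schmidt property.

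Finally, on $N$,

$$q^\epsilon=Dg\big[\epsilon^{-1/2}(\zeta^\epsilon-\zeta)\big]+\tfrac12D^2g[\zeta^\epsilon,\zeta^\epsilon]+O\big(\|X-\varphi_*\|\,\|\zeta^\epsilon\|^2\big).$$

Now apply (18). □

From here on the problem is nondegenerate. For a grid of positive mesh define

$$\Theta=-\sum_j\pi_j(I+A_{t_j})^{-1}\pi_{>t_j}A\,(I-\pi_{>t_j}).$$

**Lemma 6.** *For small $\delta$, the plans made before $\tau$ are unique. For each grid of positive mesh there is a process $w$, independent of $\epsilon$, whose values on $[t_j,t_{j+1})$ are known at time $t_j$, such that*

$$\langle w,k\rangle=W_*(\Theta^*k),\qquad\big(\log\mathcal E(w^\epsilon)-\log\mathcal E(w)\big)\mathbf 1_N=O_2(\theta).$$

*Moreover $w^\epsilon-w=O_1(\theta)$.*

*Proof.* The only plan at $(t,\varphi_*)$ is $\pi_{>t}u_*$. Let $y=\psi-\varphi_*$ be small on $[0,t]$, and extend it constantly after $t$. By Lemma 1(b) and compactness of $[0,T]$, every plan at $(t,\psi)$ has the form $\pi_{>t}u_*+k$ with $\|k\|$ small, uniformly in $t$. The cost is strictly convex in this region, so the plan is unique.

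Expand (11) using Lemma 2(a). Uniformly on $[t,T]$,

$$k=-A_tk-H_ty+O(\|k\|^2+\|y\|^2),$$

where $H_t$ is the derivative of $\Gamma(\cdot\,;\varphi^{t,\psi,u_*},u_*)$ with respect to $\psi$. Both $A_t$ and $H_t$ map into bounded functions, with bounds uniform in $t$.

Since $I+A_t\ge\kappa I$, we obtain $\|k\|\le C\|y\|$. Then $k=L_ty+O(\|y\|^2)$ in $\mathcal H$, where $L_t=-(I+A_t)^{-1}H_t$. Substituting back shows that this expansion, and the boundedness of $L_t$, also hold in the supremum norm.

Put $w=\sum_j\pi_jL_{t_j}\zeta$. Then $w=O_1(1)$, and (18) gives $w^\epsilon-w=O_1(\theta)$. The estimate on $\log\mathcal E$ follows.

By the chain rule, $H_t\zeta^k=\pi_{>t}A(I-\pi_{>t})k$. So the transform of $w$ is $k\mapsto\Theta k$, which identifies $w$. □

### 5.2 The Gaussian problem

Let $z=\mathbf E_*e^{-q}$ and $\hat W=W_*-\int_0^\cdot w$. The next lemma is a block version of the causal factorization behind Hitsuda's representation [22].

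**Lemma 7.** *We have*

$$e^{-q}=z\,\mathcal E(w)\,\rho(\hat W). \tag{19}$$

*For each real $r$, the $r$-th moment of $\rho$ under white noise tends to $1$ as $|\Pi|\to0$. For small mesh its second moment is $\det(I-(\Sigma-I)^2)^{-1/2}$.*

*Proof.* From $(I+A_t)^{-1}=I-A_t+A_t(I+A_t)^{-1}A_t$ we get

$$\|\Sigma-I\|_{HS}^2\le2\sum_j\|\pi_jA\pi_j\|_{HS}^2+2\kappa^{-2}\|A\|_{HS}^2\max_j\|A\pi_j\|_{HS}^2. \tag{20}$$

The operator $A$ has a square integrable kernel on $[0,T]^2$. So the right side tends to zero with the mesh.

Let $\mathsf Q_j(k)$ be the minimum of $\langle(I+A)k',k'\rangle$ over all $k'$ that agree with $k$ before $t_j$. The minimizer equals $\Theta k$ on $[t_j,t_{j+1}]$. Completing the square gives

$$\mathsf Q_{j+1}(k)-\mathsf Q_j(k)=\big\|\Sigma^{-1/2}\pi_j(k-\Theta k)\big\|^2 .$$

Summing over $j$ yields

$$I+A=(I-\Theta)^*\,\Sigma^{-1}(I-\Theta).$$

Here $I-\Theta$ is invertible, because $\Theta$ is nilpotent.

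By (17), under the measure $\nu=z^{-1}e^{-q}P_*$ the noise $W_*$ is centered Gaussian with covariance $(I+A)^{-1}$. Since $\hat W(k)=W_*((I-\Theta)^*k)$, the noise $\hat W$ has covariance $\Sigma$ under $\nu$. Under the probability measure $\mathcal E(w)P_*$ it is white. It generates the same $\sigma$-field as $W_*$, so (19) follows.

Let $\beta_i$ be the eigenvalues of $\Sigma-I$. When they are small, the $r$-th moment of $\rho$ is

$$\prod_i(1+\beta_i)^{(1-r)/2}\big(1+(1-r)\beta_i\big)^{-1/2}.$$

Each factor is $1+O(\beta_i^2)$, and for $r=2$ it equals $(1-\beta_i^2)^{-1/2}$. Together with (20), this proves the remaining claims. □

### 5.3 Expectations

*Proof of Theorem 2.* For $n=1,2,3$ define

$$\Xi_n^\epsilon=e^{-nq^\epsilon}\mathcal E(w^\epsilon)^{1-n}\mathbf 1_N,\qquad \Xi_n=e^{-nq}\mathcal E(w)^{1-n}=z^{n-1}e^{-q}\rho(\hat W)^{n-1}.$$

By (16), $\mathbf E_Q[\bar Y^n;N]=\mathbf E_*\Xi_n^\epsilon$.

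Choose $r>1$ such that $I+(2r-1)A$ is bounded below by a positive constant. The Cauchy–Schwarz inequality under $\nu$ gives

$$\mathbf E_*\Xi_n^r\le C\big(\mathbf E_*e^{-(2r-1)q}\big)^{1/2}\big(\mathbf E_*\,\rho(W_*)^{2r(n-1)+1}\big)^{1/2}.$$

By (17) and Lemma 7, this is bounded uniformly over sufficiently fine grids.

Lemmas 5 and 6 give $\Xi_n^\epsilon=\Xi_ne^Z\mathbf 1_N$, where $Z=O_2(\theta)$ vanishes off $N$. Fix $a\ge1$. The $p$-th term in the exponential series for $\mathbf E_*e^{a|Z|}$ is at most $\big(Ca\min(\delta,\sqrt{p\epsilon})\big)^p$. So if $\delta$ is small in terms of $a$, then $\mathbf E_*e^{a|Z|}\to1$, uniformly in $\Pi$.

Fix $r_1\in(1,r)$. By Hölder's inequality we can now choose $\delta$ so that

$$\|\Xi_n^\epsilon-\Xi_n\|_{L^{r_1}(P_*)}\to0 \tag{21}$$

uniformly over sufficiently fine grids of positive mesh.

For this $\delta$, Lemma 1 shows that $J-J_*$ is bounded away from zero on $\{\|\varphi^u-\varphi_*\|\ge\delta\}$. Proposition 3, with $\delta_0>0$, gives $c,h_0>0$ such that

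$$\mathbf E_Q[\bar Y^2;N^c]\le e^{-c/\epsilon}\qquad\text{for }|\Pi|\le h_0\text{ and small }\epsilon. \tag{22}$$

Combining (21), (22) and Lemma 7, we find

$$\mathbf E_Q\bar Y\to z,\qquad \mathbf E_Q\bar Y^2-z^2\det\big(I-(\Sigma-I)^2\big)^{-1/2}\to0,$$

uniformly over fine grids of positive mesh. This proves (a), and (b) for positive meshes.

For mesh zero, fix $\epsilon$. Plans are unique before $\tau$, so by (★) the grid controls converge there to the continuous control, pointwise and boundedly. The weights therefore converge in probability on $N$. Fatou's lemma and the uniformity in (21) give $\limsup_{\epsilon\to0}\mathbf E_Q[\bar Y^2;N]\le z^2$. Since (22) includes mesh zero and $R\ge1$, part (b) follows.

For (c), write $\rho_\epsilon=\rho(\hat W^\epsilon)$. It is positive and has mean one under $Q$, so the estimator is unbiased. We must show that $\mathbf E_Q[\bar Y^2/\rho_\epsilon]\to z^2$.

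First, $\rho_\epsilon\to\rho(\hat W)$ in $P_*$-probability. By Lemmas 5 and 6 this convergence holds with $\rho$ replaced by any continuous function of finitely many coordinates. Such functions approximate $\rho_\epsilon$ in $Q$-probability, uniformly in $\epsilon$. They also do so in $P_*$-probability for small $\epsilon$, because $dP_*/dQ=1/\mathcal E(w^\epsilon)$ converges in probability to a finite limit.

By (21), for each $K$,

$$\mathbf E_Q\big[\bar Y^2\min(\rho_\epsilon^{-1},K);N\big]\to\mathbf E_*\big[\Xi_2\min(\rho(\hat W)^{-1},K)\big].$$

As $K\to\infty$, the right side increases to $z\,\mathbf E_*e^{-q}=z^2$. The truncation error on the left is at most

$$\mathbf E_Q[\bar Y^3;N]^{2/3}\;\mathbf E_Q[\rho_\epsilon^{-3};\rho_\epsilon^{-1}>K]^{1/3}.$$

The first factor is bounded by (21). The second does not depend on $\epsilon$, and for a fine grid it tends to zero as $K\to\infty$.

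Finally, for $0<\vartheta<1$, Hölder's inequality gives

$$\mathbf E_Q[\bar Y^2/\rho_\epsilon;N^c]\le\mathbf E_Q[\bar Y^2;N^c]^{1-\vartheta}\big(\mathbf E_Q\bar Y^4\;\mathbf E_Q\rho_\epsilon^{-2/\vartheta}\big)^{\vartheta/2}.$$

By (13) and (22), we can choose $\vartheta$, independently of $\Pi$, so that the factors involving $\bar Y$ together decay exponentially. Then decrease $h_0$ so that the last moment is finite. □

*Proof of Proposition 1.* A minimizer of the perturbed problem minimizes $J$ and has path $\varphi^{u_*}$. The controls producing this path form an affine set, which has a unique element of least norm. So $u_*$ is the only minimizer.

The perturbed Hessian form is $\langle(I+A)k,k\rangle+2a\int_0^T|\zeta^k|_V^2\,dt$, and both terms are nonnegative. If it vanishes, then $\zeta^k=0$. It follows that $\varphi^{u_*+sk}=\varphi^{u_*}$ for all $s$. Hence $\langle Ak,k\rangle=0$, and so $k=0$. By Lemma 5 the perturbed Hessian is the identity plus a compact operator, so it is bounded below by a positive constant. □

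### 5.4 Probabilities

*Proof of Theorem 3.* Put $I_*=\frac12\|u_*\|^2$. We first construct $\chi$ as an augmented Lagrangian.

For large $K$, the operator $I+A_f+K\,u_*\otimes u_*$ is bounded below by a positive constant. Hence $u_*$ is the unique minimizer of

$$\tfrac12\|u\|^2+f(\varphi^u)+\tfrac K2f(\varphi^u)^2$$

on some ball $\mathcal U$ around $u_*$. Shrink $\mathcal U$ so that $|f(\varphi^u)|\le1/K$ on it.

There is $a>0$ such that $\frac12\|u\|^2\ge I_*+2a$ whenever $u\notin\mathcal U$ and $f(\varphi^u)\le a$. Otherwise Lemma 1(a) and uniqueness would give a sequence outside $\mathcal U$ converging strongly to $u_*$.

Choose a smooth $\chi$, constant near $\pm\infty$, with these properties:

- $\chi(y)\ge y+Ky^2/2$ on $[-1/K,1/K]$, with equality near $0$;
- $\chi\ge-a$ everywhere, and $\chi\le0$ on $(-\infty,0]$;
- $\chi>I_*$ on $[a,\infty)$.

For $g=\chi(f)$ the problem is then nondegenerate, with minimizer $u_*$ and $J_*=I_*$. Also $\mathbf 1_{\mathcal A}\le e^{-g(X)/\epsilon}$, so $Y_2\le Y\mathbf 1_{\mathcal A\setminus\mathcal C}$. Take $\delta$ and $h_0$ as in (21) and (22) for this $g$, with $\delta$ small enough for Lemma 5 to apply to $f$ as well.

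In the rest of the proof, $q^\epsilon$ and $q$ refer to $f$. Thus $\mathcal A=\{\ell\ge q^\epsilon\}$. Let $e=u_*/\|u_*\|$. By (17),

$$q-q_\perp=\xi\,W_*(k)+\tfrac12\langle A_fe,e\rangle\,\xi^2,$$

where $k$ is the part of $A_fe$ orthogonal to $e$. Define

$$\mathcal B=N^c\cup\big\{|q^\epsilon-q|>\tfrac12\epsilon^{1/4}\big\}\cup\big\{|q|+|q_\perp|+|W_*(k)|>\epsilon^{-1/16}\big\}.$$

By Lemma 5 and Markov's inequality, $P_*(\mathcal B)=O(\epsilon^n)$ for every $n$.

Off $\mathcal B$, the bound $|\ell|\le2\epsilon^{-1/16}$ implies $|\xi|\le C\epsilon^{7/16}$, and hence $|q-q_\perp|\le C\epsilon^{3/8}$. So for small $\epsilon$,

$$|q^\epsilon-q_\perp|\le\epsilon^{1/4}\qquad\text{on }\mathcal B^c\cap\{|\ell|\le2\epsilon^{-1/16}\}. \tag{23}$$

On $\mathcal A\setminus\mathcal C$ we have $q^\epsilon\le\ell<q_\perp-\epsilon^{1/4}$. Off $\mathcal B$, this forces $|\ell|\le2\epsilon^{-1/16}$ and contradicts (23). Thus $\mathcal A\setminus\mathcal C\subset\mathcal B$. By (21), (22) and Hölder's inequality,

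$$e^{2I_*/\epsilon}\,\mathbf E_QY_2^2\le C\,P_*(\mathcal B)^{1-1/r_1}+e^{-c/\epsilon}=o(\epsilon).$$

Comparing with (8), we see that $Y_2/a_\epsilon\to0$ in $L^2(Q)$.

Under $Q'$ the variable $\ell$ is tight, so $\xi\to0$ in probability. On $\{|\xi|\le1\}$ we have $dQ'/dP_*\le C\epsilon^{-1/2}e^{-q_\perp}$. By nondegeneracy, $e^{-q_\perp}$ lies in $L^r(P_*)$ for some $r>1$. Hölder's inequality therefore gives $Q'(\mathcal B)\to0$.

With $Q'$-probability tending to one, the exponential variable exceeds $2\epsilon^{1/4}$ and (23) applies. Then $\ell\ge q_\perp+\epsilon^{1/4}\ge q^\epsilon$, so $Q'(\mathcal A)\to1$. By (8), $Y_1/a_\epsilon$ is bounded and tends to $1$ in probability.

Thus $(Y_1+Y_2)/a_\epsilon\to1$ in $L^2$. The means of $Y_1$ and $Y_2$ are $P(\mathcal A\cap\mathcal C)$ and $P(\mathcal A\setminus\mathcal C)$, so their sum is unbiased. □
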